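# Lower Bounds for Projected SGD with Shared Stepsizes when Data is Sparse

Claude

*Autonomous unpublished manuscript*

## Abstract

Duchi, Jordan, and McMahan showed that AdaGrad is minimax optimal for Lipschitz convex optimization over a box with sparse data, and that its guarantee is far better than the usual one for stochastic gradient descent (SGD). We ask whether a better choice of stepsizes closes this gap for single-sample projected SGD. Given $N$ samples, suppose that the $O(\log N)$ most frequent features have comparable frequencies. We construct one problem on which no rule that chooses a nonnegative scalar stepsize from the past beats the tuned constant-stepsize guarantee by more than a constant factor. The rule may know the data distribution, and it may return the best point in the convex hull of its iterates.

For feature frequencies $j^{-2}$ in high dimension, we deduce that the best rate with $K$ fixed groups of coordinates, each sharing such a stepsize, is $N^{-K/(2K+1)}$ up to factors polynomial in $K$ and $\log N$. Two nonzero features per sample suffice for this lower bound. With one nonzero feature per sample, or any separable objective, a fixed schedule comes within $O(\sqrt{\log N})$ of the minimax rate.

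## 1 Introduction and problem setting

We consider the problem

$$\operatorname*{minimize}_{x\in\mathcal X}\ f(x):=\mathbb E[F(x;\xi)],\qquad \mathcal X=[-1,1]^d,$$

where each $F(\cdot;\xi)$ is convex and the sample $\xi\in\mathbb R^d$ is sparse. Fix a frequency profile $1\ge p_1\ge\dots\ge p_d>0$. Following Duchi, Jordan, and McMahan [5], let $\mathcal C(p)$ be the class of such problems, each with a subgradient selection $g(x;\xi)\in\partial_xF(x;\xi)$, for which

$$|g_j(x;\xi)|\le\mathbf 1\{\xi_j\ne0\}\quad\text{and}\quad \mathbb P(\xi_j\neq0)\le p_j .$$

For a box of radius $R$ and gradient entries bounded by $M$, all errors below are multiplied by $MR$.

With $N$ samples, the minimax error over $\mathcal C(p)$ has order

$$\rho_N^*(p):=\sum_{j=1}^d\min\Big\{p_j,\sqrt{p_j/N}\Big\}.$$

Indeed, every estimator has worst-case expected error at least $\rho^*_N(p)/(8\sqrt{\log3})$ [5, Proposition 1], and AdaGrad [4, 11] attains this order with a separate stepsize for each coordinate. Duchi et al. contrast AdaGrad with projected SGD,

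$$x(1)=0,\qquad x(t+1)=\Pi_{\mathcal X}\big(x(t)-\eta_tg(t)\big),\qquad g(t)=g(x(t);\xi^t),\tag{1}$$

in which all coordinates share the stepsize $\eta_t\ge0$. Under a power law, the SGD guarantee can be worse by a factor of about $\sqrt d$.

That comparison is between upper bounds. It leaves open whether the SGD guarantee can be improved by annealing, by occasional long steps, or by adapting $\eta_t$ to the data. In fact, on the problems used for the lower bound in [5], halving the stepsize at regular intervals is already nearly minimax optimal (Theorem 6).

The earlier separations that we know of do not settle the question. The closest is due to Streeter and McMahan [13]. They construct an adversarial sequence on which a nonincreasing shared stepsize has regret $\Omega(N^{2/3})$, while per-coordinate stepsizes have regret $O(\sqrt N)$. Cheng, Levy, and Duchi [3] characterize the geometries in which diagonal rescaling is optimal, and they prove regret lower bounds for methods with a fixed scaling. Regret charges for the early iterates, so such bounds do not limit the point returned after annealing. Agarwal et al. [1] give a stochastic example that favors AdaGrad, and Jiang, Maladkar, and Mokhtari [10] separate AdaGrad from constant-stepsize SGD on smooth nonconvex problems. None of these results covers general data-dependent stepsizes.

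We first prove a lower bound against every rule that chooses $\eta_t$ from the past. The samples are i.i.d., and the hard problem is fixed before the rule is chosen. The rule may therefore know the minimizer, which excludes the usual reduction to hypothesis testing. Instead, we exploit the fact that steps large enough to move the rare coordinates also randomize the frequent ones.

We then determine what removes the obstruction. It disappears, up to a logarithm, when the objective is separable. For general objectives it weakens gradually as more stepsizes are allowed, and we find the exponent of this tradeoff for the profile $p_j=j^{-2}$.

Our lower bounds concern the update (1) and its groupwise version. They do not cover momentum, minibatching, or dual averaging. The numerical constants are not optimized and are far from practical values.

**Notation** We write $f^*=\min_{\mathcal X}f$ and $(a)_+=\max\{a,0\}$. The letters $c,C$ denote positive universal constants. The $\sigma$-field $\mathcal F_t$ is generated by $\xi^1,\dots,\xi^{t-1}$ and any private randomness of the stepsize rule, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

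## 2 Minimax rates for a shared stepsize

Call a rule *predictable* if each $\eta_t\in[0,\infty)$ is $\mathcal F_t$-measurable. Such a rule may use unlimited memory and computation, and it may be designed for the particular loss, distribution, and horizon. We measure its performance by

$$\mathrm{gap}_N:=\min\big\{f(x):x\in\operatorname{conv}\{x(1),\dots,x(N+1)\}\big\}-f^*.$$

A lower bound on $\mathrm{gap}_N$ applies to the last iterate, the best iterate, and every weighted average, even one chosen in hindsight.

With the convention $1/0=\infty$, define

$$\rho_N(p):=\min_{\eta\ge0}\sum_{j=1}^d\psi(p_j,\eta),\qquad \psi(a,\eta):=\eta a+\min\Big\{a,\frac1{\eta N}\Big\}.\tag{2}$$

Since $\min_\eta\psi(a,\eta)=\min\{a,2\sqrt{a/N}\}$, exchanging the minimum and the sum in (2) gives $\rho_N^*(p)$ up to a factor of two. We show that $\rho_N(p)$ is the rate for a shared stepsize.

### 2.1 Lower bounds

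**Theorem 1.** *Let $\ell=2\lceil C\log(2N)\rceil$, assume $d\ge\ell$, and set $\tilde p_j=\min\{p_j,p_\ell\}$. There is a problem in $\mathcal C(p)$, depending only on $p$ and $N$, on which every predictable rule satisfies*

$$\mathbb E[\mathrm{gap}_N]\ \ge\ c\,\rho_N(\tilde p)\ \ge\ c\,\frac{p_\ell}{p_1}\,\rho_N(p).\tag{3}$$

*Its samples lie in $\{-1,0,1\}^d$ and have at most $\max\{2,2\|p\|_1\}$ nonzero entries. If $\|p\|_1\le2$, they have at most two nonzero entries, and (3) also holds when $\eta_t$ may additionally depend on $\|g(t)\|_2$.*

The proof is in Appendix A.1. The last clause covers AdaGrad-Norm [13, 14], DoG [8], and SGD with normalized or norm-clipped gradients.

The construction works as follows. A frequent coordinate receives unit noise and a pull of size at most $\varepsilon$, so it stays near its optimal value only if the stepsize is $O(\varepsilon)$. Each rare coordinate appears about $c/\varepsilon$ times at most, so it needs much larger steps to reach its own optimal value. A hinge term pushes the rare coordinate back whenever it gets ahead of the frequent one. An adaptive rule could wait until the frequent coordinate is well placed by chance. With logarithmically many copies of the construction, favorable moments for most copies at once are too scarce to help.

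For power laws we obtain the following rates.

**Corollary 2.** *Let $p_j=j^{-\alpha}$ with $\alpha>1$, and let $d\ge\ell$. Up to constants depending on $\alpha$,*

$$\rho_N(p)\asymp\min\Big\{\sqrt{d/N},\ N^{-\frac{\alpha-1}{2\alpha-1}}\Big\}.$$

*There is a problem in $\mathcal C(p)$ with at most two nonzero features per sample on which every predictable rule has $\mathbb E[\mathrm{gap}_N]\ge c_\alpha\rho_N(p)/\log^{\alpha}(2N)$.*

For $\alpha>2$, AdaGrad has error $O(N^{-1/2})$. The factor $\sqrt d$ suggested in [5] is therefore real, up to logarithms, for $\ell\le d\le N^{1/(2\alpha-1)}$. In higher dimensions the two methods have different exponents in $N$.

When the schedule is fixed in advance, no condition on the profile is needed.

**Corollary 3.** *For every profile $p$, every deterministic sequence $\eta_t\ge0$, and all deterministic weights $w_t\ge0$ summing to one, some problem in $\mathcal C(p)$ satisfies*

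$$\mathbb E\Big[f\Big(\sum_{t=1}^{N+1}w_tx(t)\Big)\Big]-f^*\ge c\,\rho_N(p).$$

At the other extreme are rules that inspect the whole current sample, such as line searches and stochastic Polyak stepsizes. More copies of the construction defeat these as well.

**Theorem 4.** *Replace $\ell$ in Theorem 1 by $\ell'=2\lceil CN\log(2N)\rceil$, and assume $d\ge\ell'$. Then there is a problem in $\mathcal C(p)$ on which (3) holds for every rule whose stepsize $\eta_t\geq 0$ is $\mathcal F_{t+1}$-measurable.*

For example, repeating every entry of a profile $\ell'$ times multiplies both $\rho_N$ and $\rho_N^*$ by $\ell'$. The polynomial gaps above thus persist for these rules, although the samples then have many more nonzero entries. Appendices A.2–A.4 prove the two corollaries and Theorem 4.

### 2.2 Stepsizes that attain the bound

The matching upper bound is the standard analysis of SGD, applied to each coordinate.

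**Proposition 5.** *Run (1) with a constant stepsize $\eta^{(j)}\geq 0$ in coordinate $j$, and let $\widehat x=\frac1N\sum_{t=1}^Nx(t)$. On every problem in $\mathcal C(p)$,*

$$\mathbb E[f(\widehat x)]-f^*\le2\sum_{j=1}^d\psi(p_j,\eta^{(j)}).$$

*In particular, the best shared constant stepsize has error at most $2\rho_N(p)$.*

To see this, let $x^*$ be a minimizer. The projection acts on each coordinate separately, so telescoping $(x_j(t)-x_j^*)^2$ gives the first of the two bounds

$$\sum_{t=1}^Ng_j(t)(x_j(t)-x_j^*)\le\min\Big\{\frac1{2\eta^{(j)}}+\frac{\eta^{(j)}}2\sum_{t=1}^Ng_j(t)^2,\ \ 2\sum_{t=1}^N|g_j(t)|\Big\}.$$

The second uses $|x_j(t)-x^*_j|\le2$. Taking expectations, summing over $j$, and using convexity proves the proposition.

Thus $\rho_N(p)$ is the minimax rate of scheduled SGD for every profile, up to universal constants. When $p_\ell\asymp p_1$, it is also the minimax rate over all predictable rules.

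## 3 Closing the gap with AdaGrad

The hard problem in Theorem 1 uses interactions between coordinates that have very different frequencies and share a stepsize. We now remove the interactions, and then relax the sharing.

### 3.1 Separable objectives

Let $J=1+\lceil\frac12\log_2N\rceil$ and $n=\lfloor N/J\rfloor$. The *step decay* schedule runs (1) for $J$ phases of $n$ steps, using stepsize $2^{-i}$ in phase $i=0,\dots,J-1$. It returns the average $\widehat x$ of the $n$ points queried in the last phase. The schedule does not depend on $p$.

**Theorem 6.** *Consider a problem in $\mathcal C(p)$ whose objective has the form $f(x)=\sum_jf_j(x_j)$. Then step decay satisfies*

$$\mathbb E[f(\widehat x)]-f^*\le6\rho^*_n(p)\le6\sqrt{2J}\,\rho^*_N(p).$$

The proof, in Appendix B, applies the iterate comparison technique of Shamir and Zhang [12] and Jain, Nagaraj, and Netrapalli [9] to each coordinate. The idea that annealing serves many scales at once appears in Ge et al. [6] for least squares, and in Attia and Koren [2] for mistuned stepsizes.

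Theorem 6 covers linear losses, the hard problems of [5], and all problems with one nonzero feature per sample. None of these can separate scheduled SGD from the minimax rate by more than $O(\sqrt{\log N})$. Two nonzero features per sample is therefore the exact threshold for a polynomial separation.

### 3.2 Several stepsizes

Suppose that the coordinates are divided into $K$ groups, each with its own stepsize in (1). The partition is fixed in advance and may depend on $p$. The case $K=1$ is SGD, and $K=d$ allows a stepsize for each coordinate.

**Theorem 7.** *Let $p_j=j^{-2}$, and let $d\ge2K\ell\sqrt N$ with $\ell$ as in Theorem 1.*

1. *There are a partition into at most $K$ groups and a constant stepsize for each group such that, on every problem in $\mathcal C(p)$, the averaged iterate has expected error at most $10K\,N^{-K/(2K+1)}$.*
2. *For every partition into at most $K$ groups, there is a problem in $\mathcal C(p)$ with at most two nonzero features per sample on which all predictable groupwise stepsizes satisfy*
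$$\mathbb E[\mathrm{gap}_N]\ge\frac{c}{K^2\log(2N)}\,N^{-K/(2K+1)}.$$

The proof is in Appendix C. One, two, and three stepsizes give the exponents $1/3$, $2/5$, and $3/7$, and no fixed number reaches AdaGrad's exponent $1/2$. For this profile with $d\ge N$, order $\log N/\log\log N$ stepsizes are necessary and sufficient to come within a polylogarithmic factor of the minimax rate.

## A Proof of Theorem 1 and related results

### A.1 Proof of Theorem 1

We define a family of losses and prove a drift lemma. We apply the lemma first to the frequent coordinates and then to the rare ones. Finally, we fit the losses to the profile $p$.

**The losses** Fix the constants

$$c_0=\frac1{2000},\qquad \delta_1=\frac1{640},\qquad \delta_2=\frac{\delta_1}{16},\qquad b=\frac{\delta_1}{12}.$$

A *star* consists of a *hub* coordinate $u$ with a rate $q\in(0,1]$, and *leaf* coordinates $v_j$ with weights $r_j>0$. It is *admissible* if, for some $\varepsilon\in(0,1/4]$,

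$$\sum_jr_j\le\varepsilon q\qquad\text{and}\qquad r_j\varepsilon N\le c_0\ \text{ for all }j.\tag{4}$$

In each sample, a star contributes at most one of the following terms to the loss. Here $\mathbf e$ denotes a standard basis vector.

| Term | Entries of $\xi$ on the star | Probability |
|---|---|---|
| $\pm u$ | $\pm\mathbf e_u$ | $q/10$ for each sign |
| $(v_j-u)_+/\sqrt2$ | $\mathbf e_{v_j}-\mathbf e_u$ | $r_j$ |
| $-v_j$ | $-\mathbf e_{v_j}$ | $br_j$ |

At the kink of the hinge we select the subgradient zero. By (4), the star is active with probability at most $q$. Leaf $j$ appears with probability at most $2r_j$.

Take finitely many admissible stars and make $k$ copies of each, all on disjoint coordinates. Partition the resulting stars into *classes* whose rates sum to at most one. In each sample at most one star per class is active, different classes are sampled independently, and $F$ is the sum of the active terms.

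The terms $\pm u$ cancel in expectation. Hence the all-ones vector minimizes $f$, and

$$f(x)-f^*\ge bk\sum_jr_j(1-\bar v_j).\tag{5}$$

Here $j$ ranges over the leaves of the original stars, and a bar denotes the average over the $k$ copies. Our main task is to prove the following.

**Lemma 8.** *If $k\ge C\log(2N)$, then every predictable rule on this problem satisfies $\mathbb E[\mathrm{gap}_N]\ge b\delta_2k\sum_jr_j$.*

**A drift lemma** The next lemma is an exponential drift argument in the style of Hajek [7]. It allows the speed $\gamma_t$ of the process to be chosen adaptively.

**Lemma 9.** *Let $0<\delta\le1/8$, and let $Y(t)\in[0,1]^k$ be adapted with $\bar Y(1)=1/2$. Write $\Delta_i=Y_i(t+1)-Y_i(t)$. Suppose the indices are partitioned into classes so that, given $\mathcal F_t$, the increments of different classes are independent and at most one increment per class is nonzero. Suppose also that $\mathcal F_t$-measurable $\gamma_t\in[0,1]$ and $e_t\ge0$ satisfy*

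$$\frac1k\sum_i\mathbb E_t\Delta_i\ge\gamma_t(4\delta-\bar Y(t))-e_t,\qquad \frac1k\sum_i\mathbb E_t\Delta_i^2\le6\gamma_t.$$

*Set $\lambda=\delta k/6$ and let $\omega\ge e^{-\lambda\delta}/\lambda$. Then each of*

$$\mathbb E\sum_{t=1}^N\gamma_t\mathbf 1\{\bar Y(t)\le\delta\}\qquad\text{and}\qquad\mathbb P\Big(\min_{t\le N+1}\bar Y(t)\le\delta\Big)$$

*is at most $\delta^{-1}\big((N+1)\omega+\mathbb E\sum_{t=1}^Ne_t\big)$.*

*Proof.* Put $\beta=\delta/6$. Within a class, $e^{-\beta\sum_i\Delta_i}=1+\sum_i(e^{-\beta\Delta_i}-1)$. Using $e^z\le1+z+z^2$ for $|z|\le1$, and then independence of the classes, we obtain

$$\mathbb E_te^{-\beta\sum_{i=1}^k\Delta_i}\le\exp\Big(\sum_{i=1}^k\big(-\beta\mathbb E_t\Delta_i+\beta^2\mathbb E_t\Delta_i^2\big)\Big).$$

Since $\lambda=\beta k$ and $6\beta=\delta$, the hypotheses give

$$\mathbb E_te^{-\lambda\bar Y(t+1)}\le e^{-\lambda m_t},\qquad m_t:=(1-\gamma_t)\bar Y(t)+3\delta\gamma_t-e_t.\tag{6}$$

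Define $W(y)=\lambda^{-1}\log(1+e^{\lambda(2\delta-y)})$ and $W_t=W(\bar Y(t))$. The function $W$ is positive, decreasing, convex, and 1-Lipschitz. It satisfies $W(3\delta)\le\omega$, and $W(y)\ge\delta$ for $y\le\delta$. It is also a concave increasing function of $e^{-\lambda y}$. Jensen's inequality and (6) therefore yield

$$\mathbb E_tW_{t+1}\le W(m_t)\le(1-\gamma_t)W_t+\omega+e_t.\tag{7}$$

We have $W_1\le\omega$. Summing (7) gives $\mathbb E\sum_t\gamma_tW_t\le(N+1)\omega+\mathbb E\sum_te_t$, which proves the first claim. For the second, let $\sigma$ be the first time at which $\bar Y(t)\le\delta$, capped at $N+1$. Summing (7) over $t<\sigma$ bounds $\mathbb EW_\sigma$ by the same quantity, and Markov's inequality finishes the proof. □

**The hubs are rarely near their optimum** Let $\phi(y)=\int_{-\infty}^y(1-|z-1|)_+\,dz$. This function is nondecreasing and 1-Lipschitz. It equals $0$ for $y\le0$, equals $y^2/2$ on $[0,1]$, and equals $1$ for $y\ge2$. We claim that for $y\in[0,2]$, $\eta\geq 0$, and $h=\min\{\eta,1\}$,

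$$D(y,\eta):=\frac{\phi(y+\eta)+\phi(y-\eta)}2-\phi(y)\ \ge\ h^2\Big(\frac1{16}-5\phi(y)\Big).\tag{8}$$

We always have $D\ge-\eta^2/2$, because $\phi''\ge-1$ almost everywhere. We also have $D\ge-1/2$, because $\phi$ is nondecreasing with values in $[0,1]$. Thus $D\ge-h^2/2$. This proves (8) for $y\ge1/2$, where $\phi(y)\ge1/8$.

For $y\le1/2$ we have $\phi'(y+\eta)\ge\phi'(y-\eta)$, so $D$ is nondecreasing in $\eta$. Moreover, $\phi''=1$ on $(y,y+h/2)$ and $\phi''\ge0$ to the left of $y$. Hence $D(y,\eta)\ge D(y,h/2)\ge h^2/16$, which proves (8) in this case too.

Now fix one of the original stars, and let $u_1,\dots,u_k$ be the hubs of its copies. Set

$$h_t=\min\{\eta_t,1\},\qquad Y_i(t)=\phi(1-u_i(t)),\qquad I_t=\mathbf 1\{1-\bar u(t)\le\delta_1\}.$$

The projection does not affect $Y_i$, since $\phi$ is constant on each side of $[0,2]$. Any step changes $Y_i$ by at most $h_t$, so $\mathbb E_t\Delta_i^2\le qh_t^2$. The terms $\pm u$ have total probability $q/5$, and the hinge terms have total probability at most $\varepsilon q$. By (8) and the inequality $\varepsilon h\le h^2/160+40\varepsilon^2$,

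$$\mathbb E_t\Delta_i\ge qh_t^2\Big(\frac1{80}-Y_i(t)\Big)-\varepsilon qh_t\ge qh_t^2\big(4\delta_1-Y_i(t)\big)-40q\varepsilon^2.$$

Let $\omega$ be the larger of the values of $e^{-\lambda\delta}/\lambda$ for $\delta=\delta_1$ and $\delta=\delta_2$. Apply Lemma 9 with $\delta=\delta_1$, $\gamma_t=qh_t^2$, and $e_t=40q\varepsilon^2$. Because $\phi(y)\le y$ for $y\geq0$, the event $I_t=1$ implies $\bar Y(t)\le\delta_1$. Therefore

$$q\,\mathbb E\sum_{t=1}^Nh_t^2I_t\le640\big((N+1)\omega+40Nq\varepsilon^2\big).$$

Let $r$ be the weight of any leaf of this star. Condition (4) gives $Nr^2/q\le Nr\varepsilon\le c_0$. The Cauchy–Schwarz inequality now shows that

$$r\,\mathbb E\sum_{t=1}^Nh_tI_t\le\Big(640c_0(N+1)\omega+160^2c_0^2\Big)^{1/2}\le\sqrt{(N+1)\omega}+0.08.\tag{9}$$

**The leaves stay away from their optimum** Let $v_1,\dots,v_k$ now denote the copies of this leaf, and put $Z_i(t)=(1-v_i(t))/2$.

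If the hinge term occurs and $v_i>u_i$, then $v_i$ decreases by

$$\min\{\eta_t/\sqrt2,\ v_i+1\}\ge h_t(v_i-u_i)/3,$$

where we used $v_i-u_i\le v_i+1\le2$. If $v_i\le u_i$, the decrease is zero and the same lower bound holds. The term $-v_i$ decreases $Z_i$ by at most $h_t$. The increments of $Z$ thus satisfy

$$\mathbb E_t\Delta_i\ge\frac{rh_t}3\Big(\frac{1-u_i(t)}2-Z_i(t)-3b\Big),\qquad \mathbb E_t\Delta_i^2\le2rh_t.$$

Average over $i$ and use $1-\bar u(t)\ge\delta_1(1-I_t)$. Since $\delta_1/2-3b=4\delta_2$, Lemma 9 applies to $Z$ with

$$\delta=\delta_2,\qquad\gamma_t=rh_t/3,\qquad e_t=\delta_1rh_tI_t/6.$$

Combining its second conclusion with (9), we find

$$\mathbb P\Big(\min_{t\le N+1}\bar Z(t)\le\delta_2\Big)\le\frac{(N+1)\omega}{\delta_2}+\frac83\Big(\sqrt{(N+1)\omega}+0.08\Big).$$

The right side is below $1/2$ provided that

$$(N+1)\omega\le10^{-5},\tag{10}$$

and this holds when $k\ge C\log(2N)$ for a large enough $C$.

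It follows that $\mathbb E[\min_t(1-\bar v_j(t))]\ge\delta_2$ for every leaf $j$ of the original stars. The function $1-\bar v_j$ is affine, so its minimum over the convex hull of the iterates is attained at an iterate. Inequality (5) now proves Lemma 8. □

**Fitting the stars to the profile** It remains to choose the stars.

**Lemma 10.** *Let $q=(q_1,\dots,q_m)$ be a profile. There are admissible stars with hub rates $q_1,\dots,q_m$, whose leaves carry distinct labels $j\in\{1,\dots,m\}$, such that $2r_j\le q_j$ and $\sum_jr_j\ge c_0\rho_N(q)/8$.*

*Proof.* By continuity there is $\eta_0\in(0,1]$ such that, with $\tau=1/(\eta_0N)$,

$$T:=\eta_0\|q\|_1=\sum_j\min\{q_j,\tau\}.\tag{11}$$

Then $\rho_N(q)\le2T$. Regard hub $a$ as a bin of capacity $\eta_0q_a$, and leaf $j$ as an item of size $\min\{q_j,\tau\}$ that we may shrink. The total capacity and the total size both equal $T$. Call a bin small if its capacity is at most $\tau$.

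If the small bins have total capacity at least $T/2$, fill each small bin $a$ with item $a$, shrunk to size $\eta_0q_a$.

Otherwise the remaining bins have total capacity at least $T/2$, and each can hold any single item. Insert the items in decreasing order of size, closing a bin when the next item does not fit. A closed bin is at least half full, because it contains an item at least as large as the rejected one. Either all items are packed or all these bins are closed.

In every case the packed size is at least $T/4$. Let $r_j$ be $c_0$ times the packed size of item $j$, and discard the unpacked items. Then $2r_j\le q_j$, and (4) holds with $\varepsilon=\eta_0/4$. □

To prove Theorem 1, set $k=\ell/2$ and $q_a=p_{\ell a}$ for $1\le a\le\lfloor d/\ell\rfloor$, and take the stars of Lemma 10. Among the coordinates $\ell(a-1)+1,\dots,\ell a$, use $k$ for the copies of hub $a$ and reserve the other $k$ for the copies of leaf $a$. The resulting problem lies in $\mathcal C(p)$.

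We have $\tilde p_j\le q_1$ for $j<2\ell$, and $\tilde p_j\le q_a$ for $\ell a\le j<\ell(a+1)$. Since $\psi$ is nondecreasing in its first argument, $\rho_N(\tilde p)\le4k\rho_N(q)$. Lemmas 8 and 10 now give the first inequality in (3). The second follows from $\tilde p\ge(p_\ell/p_1)p$ and from $\psi(\kappa a,\eta)\ge\kappa\psi(a,\eta)$ for $\kappa\in[0,1]$.

To form the classes, start with singletons and merge two classes whenever their rates sum to at most one. The total rate is $k\|q\|_1\le\|p\|_1/2$. If more than one class remains, any two have combined rate above one, so fewer than $\|p\|_1$ remain. Each class contributes at most two nonzero entries, which gives the sparsity claim.

If $\|p\|_1\le2$, there is a single class, and every nonzero gradient has Euclidean norm one. The stepsize has no effect when the gradient is zero. A rule that uses $\|g(t)\|_2$ therefore produces the same iterates as the predictable rule that substitutes $1$ for the current norm. □

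### A.2 Proof of Corollary 2

All constants here may depend on $\alpha$. We have $\|p\|_1\asymp1$, and for $\tau\le1$,

$$\sum_{j\le d}\min\{j^{-\alpha},\tau\}\asymp\min\{d\tau,\tau^{1-1/\alpha}\}.$$

For $\eta\ge1/N$, the sum in (2) thus has order $\eta+\min\{d/(\eta N),(\eta N)^{-(1-1/\alpha)}\}$. For $\eta<1/N$ it is at least one. Minimizing each of the two branches gives the stated order of $\rho_N(p)$.

Now apply Theorem 1 to the profile $\kappa p$ with $\kappa=\min\{1,2/\|p\|_1\}$. The lower bound follows from $\rho_N(\kappa p)\ge\kappa\rho_N(p)$ and $p_\ell/p_1=\ell^{-\alpha}$. □

### A.3 Proof of Corollary 3

With deterministic stepsizes and weights, the bound of Lemma 8 holds for the weighted average even when $k=1$. Indeed, take $k\geq C\log(2N)$ copies, with every star in its own class. Each copy then evolves as SGD on a single copy does, so the expected error is $k$ times that of a single copy. Apply Lemma 8 and divide by $k$.

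Let $Q=\|p\|_1$, and define $\eta_0,\tau,T$ by (11) with $p$ in place of $q$. Since $\rho_N(p)\le2T$, it suffices to prove a lower bound of order $T$.

Suppose first that $\min\{p_1,\tau\}>T/2$. Then $T^2\le2\eta_0Q\tau=2Q/N$ and $T\le Q$. The function $a\mapsto\min\{a,\sqrt{a/N}\}$ is subadditive, so $T\le\sqrt2\rho_N^*(p)$. The lower bound of [5] stated in Section 1 completes this case.

Otherwise $\sum_{j\ge2}\min\{p_j,\tau\}\ge T/2$, and there are two possibilities.

- If $p_1\ge Q/2$, use one star with hub rate $p_1$ and leaf weights $c_0\min\{p_j,\tau\}$ for $j\ge2$. It is admissible with $\varepsilon=\eta_0/4$, and its total leaf weight is at least $c_0T/2$.
- If $p_1<Q/2$, considering $\eta\ge\eta_0$ and $\eta\le\eta_0$ separately in (2) shows that $\rho_N(p_2,\dots,p_d)\ge T/2$. The profile $q_a=p_{2a}$ therefore has $\rho_N(q)\ge T/4$. Use the stars of Lemma 10, placing hub $a$ and leaf $a$ on coordinates $2a-1$ and $2a$. □

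### A.4 Proof of Theorem 4

We use the same construction with $k=\ell'/2$. Only the two applications of Lemma 9 need to change.

Consider either application, and condition on $\mathcal F_t$. For a fixed number $\eta\ge0$, let $H_t(\eta)$ be the value that $m_t-\bar Y(t+1)$ would take if the stepsize were $\eta$. Inequality (6) states that $\mathbb E_te^{\lambda H_t(\eta)}\le1$.

From the formulas for $\gamma_t$ and $e_t$, the function $H_t$ is 4-Lipschitz. It is constant for $\eta\ge3$, since every coordinate with a nonzero gradient then reaches the boundary. Set $\zeta_t=\sup_{\eta\geq 0}(H_t(\eta))_+$. A grid on $[0,3]$ with spacing at most $1/\lambda$ gives $\mathbb E_te^{\lambda\zeta_t}\le1+e^4(3\lambda+2)$. By Jensen's inequality,

$$\mathbb E_t\zeta_t\le\omega':=C'\,\frac{\log k}{k}$$

for a universal constant $C'$.

Whatever stepsize the rule picks after seeing $\xi^t$, we have $\bar Y(t+1)\ge m_t-\zeta_t$, with $m_t$ evaluated at that stepsize. In place of (7) we obtain the pathwise inequality

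$$W_{t+1}\le(1-\gamma_t)W_t+\omega+e_t+\zeta_t.$$

Summing it gives both conclusions of Lemma 9 with $\omega+\omega'$ in place of $\omega$. Condition (10) holds for this larger value when $k\ge CN\log(2N)$. The remaining steps leading to (3) do not use predictability. □

## B Proof of Theorem 6

Fix a coordinate $j$. Since $f$ is separable, $\mathbb E_tg_j(t)$ is a subgradient of $f_j$ at $x_j(t)$ on $[-1,1]$. Both $\mathbb E_t|g_j(t)|$ and $\mathbb E_tg_j(t)^2$ are at most $p_j$. For times $t_0\le t_1$ and any $\mathcal F_{t_0}$-measurable $y\in[-1,1]$, telescoping $(x_j(t)-y)^2$ gives

$$\sum_{t=t_0}^{t_1}\eta_t\,\mathbb E[f_j(x_j(t))-f_j(y)]\le\frac12\mathbb E(x_j(t_0)-y)^2+\frac{p_j}2\sum_{t=t_0}^{t_1}\eta_t^2.\tag{12}$$

Let $a_t=\mathbb Ef_j(x_j(t))-\min f_j$, and let $A_i$ be the average of $a_t$ over phase $i$. Applying (12) to phase $i$, with $y$ a minimizer of $f_j$, yields

$$A_i\le\frac{2\cdot2^i}n+\frac{p_j2^{-i}}2.$$

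Next let $t_0$ minimize $a_t$ within phase $i$; this is a deterministic time. Apply (12) with $y=x_j(t_0)$ and with $t_1$ the end of phase $i+1$. The terms from phase $i$ on the left are nonnegative, so

$$n2^{-i-1}(A_{i+1}-a_{t_0})\le\frac{p_jn}2\big(4^{-i}+4^{-i-1}\big).$$

Hence $A_{i+1}\le A_i+\frac52p_j2^{-i-1}$. Summing these increments shows that, for every $0\le i\le J-1$,

$$A_{J-1}\le\frac{2\cdot2^i}n+3p_j2^{-i}.$$

If $np_j\ge1$, some phase has $2^{-i}\sqrt{np_j}\in[1/2,1]$, and so $A_{J-1}\le6\sqrt{p_j/n}$. If $np_j<1$, we use the bound $A_{J-1}\le2p_j$, which always holds.

Summing over $j$ and using convexity gives the first inequality of the theorem. The second follows from $n\ge N/(2J)$. □

## C Proof of Theorem 7

Set $\theta=N^{1/(2K+1)}$, so that $\sqrt{\theta/N}=\theta^{-K}=N^{-K/(2K+1)}$.

**Upper bound** For $1\le i\le K$, let group $i$ contain the coordinates with $\theta^{i-1}\le j<\theta^i$. Add all remaining coordinates to group $K$. Give group $i$ the stepsize $\theta^{i-1/2}/\sqrt N$.

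For $z\ge1$ we have $\sum_{j\ge z}j^{-2}\le2/z$. In each group, the terms $\eta p_j$ therefore sum to at most $2\sqrt{\theta/N}$. The terms $1/(\eta N)$ for the coordinates $j<\theta^i$ of group $i$ sum to at most $\sqrt{\theta/N}$. For $j\ge\theta^K$ we bound the minimum in $\psi$ by $p_j$, and these terms sum to at most $2\theta^{-K}$. Proposition 5 bounds the error by $2(3K+2)\theta^{-K}\le10K\theta^{-K}$.

**Lower bound** For $0\le i\le K$, let $n_i=K\ell\theta^i$, and let $S_i$ be the set of integers in $(n_i,2n_i]$. The assumption on $d$ ensures that $S_i\subset\{1,\dots,d\}$. Since $|S_i|\ge\lfloor n_i\rfloor$, some group contains at least $\max\{\ell,n_i/(2K)\}$ elements of $S_i$. There are $K+1$ indices and at most $K$ groups, so one group $G$ has this property for two indices $i<i'$.

Apply Theorem 1 to the profile $p_G=(p_j)_{j\in G}$, whose sum is less than two. The resulting problem involves only coordinates in $G$, and on it the groupwise method is SGD with a predictable shared stepsize.

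The $\ell$th largest entry of $p_G$ is at least $(2n_i)^{-2}$. The capped profile $\tilde p_G$ is therefore at least $(2n_i)^{-2}$ on $G\cap S_i$, and at least $(2n_{i'})^{-2}$ on $G\cap S_{i'}$. Using the first set for the terms $\eta a$ in (2), and the second set for the other terms, we obtain

$$\begin{aligned}\rho_N(\tilde p_G)&\ge\min_{\eta\ge0}\Big[\frac{\eta}{8Kn_i}+\frac{n_{i'}}{2K}\min\Big\{\frac1{4n_{i'}^2},\frac1{\eta N}\Big\}\Big]\\&\ge\min\Big\{\frac1{8Kn_K},\ \frac1{2K}\sqrt{\frac\theta N}\Big\}=\frac{\theta^{-K}}{8K^2\ell}.\end{aligned}$$

Since $\ell=O(\log(2N))$, Theorem 1 gives the claim. □
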